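# Why Must the Number of Features Grow? Linear SVM with Fourier Features under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classes at distance $\tau$ in the unit ball of $\mathbb R^d$ can be separated exactly with a bounded number of Fourier features. We prove that the support vector machine cannot exploit this once a fixed fraction of the labels is flipped. With $N$ features and an offset, its worst-case excess classification risk stalls at $\exp(-\Theta(d\tau N^{1/d}))$. The lower bound holds for every choice of frequencies, and plain Gaussian random features attain it. Thus $\Theta(\ln^d m)$ features are necessary and sufficient for the rate $\tilde O(1/m)$ on $m$ samples. The same order holds without an offset, for frequencies of size $m^{o(1)}$. The main tool is a maximum principle for exponential sums with arbitrary frequencies.

## 1 Introduction

Random Fourier features (Rahimi and Recht, 2007) replace a kernel support vector machine by a linear one, the RFSVM. Its cost is governed by the number $N$ of features, so a basic question is how large $N$ has to be.

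Sun, Gilbert and Tewari (2018) studied this question for two classes at positive distance, with labels satisfying Massart's noise condition. Assuming a bounded density and access to optimized features, they obtained excess risk $O(\ln^{2d+1}m\,\ln\ln m/m)$ with $O(\ln^{2d}m\,\ln\ln m)$ features. Their feature count grows with $m$. Yet separated classes become linearly separable with a number of features that does not depend on $m$ at all. We ask whether the growth is needed.

Related analyses give sufficient feature counts for the square loss (Rudi and Rosasco, 2017) and for Lipschitz losses (Li et al., 2021; Li, 2021). Some results suggest that no growth is needed. Yashima, Nitanda and Suzuki (2021) prove exponential convergence of the classification error with a fixed number of features. They assume a smooth loss whose minimizer lies in the RKHS and, for Gaussian features, a density bounded away from zero. The lower bound of Bach (2017) concerns $L^2$ approximation of functions in an RKHS ball. It does not bound the classification error, which depends only on signs.

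It is also known that label noise can mislead convex surrogates. Long and Servedio (2010) show this with specially constructed features, and Daniely, Linial and Shalev-Shwartz (2014) show it for agnostic learning of halfspaces in high dimension. We know of no lower bound on the number of Fourier features for separated classes that grows with the accuracy.

In this paper we determine the order of the number of features. There are three contributions.

1. For an RFSVM with offset, excess risk $\varepsilon$ requires $(c\ln(1/\varepsilon)/(d\tau))^d$ features, and $(C\ln(1/\varepsilon)/(d\tau))^d$ plain Gaussian features suffice. Here $c$ and $C$ are absolute constants and $\varepsilon$ is small. In particular, $O(\ln^d m)$ features give the rate $O(\ln^{d+1}m/m)$, with no optimized features and no density assumption.
2. In the formulation of Sun et al., with no offset and a bounded density, order $\ln^d m$ features are again necessary and sufficient.
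3. An exponential sum with $K$ arbitrary frequencies is bounded inside a ball by $\exp(O(K^{1/d}))$ times its size on a surrounding shell.

Section 2 fixes notation and Section 3 states the results. The proofs are in the appendices. The idea behind the lower bounds is that flipped labels make the hinge loss penalize overshooting as well as undershooting. This holds the solution in place wherever the data are heavy. By the maximum principle, it is then also held in place inside any region that the heavy data enclose, whatever the labels there.

## 2 Preliminaries and notations

We write $B_t$ for the closed ball of radius $t$ about the origin of $\mathbb R^d$, $|E|$ for the volume of a set, and $\|f\|_E=\sup_E|f|$. The data $(x_i,y_i)_{i\le m}$, with $m\ge2$, are drawn independently from a distribution $\mathbb P$ on $B_1\times\{\pm1\}$. Its marginal is $\mathbb P_X$, and $\mathbb P_m$ is the empirical distribution. The letters $c,C$ denote positive constants that depend only on their subscripts and may change from line to line.

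### 2.1 Fourier Features

A set of $N$ Fourier features consists of frequencies $\omega_j\in\mathbb R^d$ and amplitudes $a_j>0$:
$$\phi_N(x)=\big(a_j\cos(\omega_j\cdot x),\ a_j\sin(\omega_j\cdot x)\big)_{j\le N}.$$
We normalize $\sum_j a_j^2=1$, since a common factor can be absorbed in the regularization parameter. The corresponding RKHS is $\mathcal F_N$, and $|f(x)|\le\|f\|_{\mathcal F_N}$ for its elements.

*Plain Gaussian features* of bandwidth $\gamma$ have independent $\omega_j\sim\mathcal N(0,\gamma^{-2}I)$ and $a_j=N^{-1/2}$. Optimized features, orthogonal features and quadrature features are other choices of $(\omega_j,a_j)$.

### 2.2 Formulation of the Support Vector Machine

Let $R^h_{\mathbb P}$ and $R^h_m$ be the expected and empirical risks of the hinge loss $(1-yf(x))_+$. For $\lambda>0$, the RFSVM *without offset* minimizes
$$R^h_m(f)+\frac\lambda2\|f\|_{\mathcal F_N}^2,\qquad f\in\mathcal F_N.$$
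The RFSVM *with offset* may add an unpenalized constant to $f$. In either case $\hat f$ denotes any minimizer.

Let $f^*$ be the Bayes classifier, and put $\operatorname{sgn}0=1$. The excess risk is
$$\mathcal E(f)=\mathbb P(\operatorname{sgn}f(x)\ne y)-\mathbb P(f^*(x)\ne y).$$
If $\bar f$ denotes $f$ clipped to $[-1,1]$, then Zhang's inequality (see Steinwart and Christmann, 2008) reads
$$\mathcal E(f)\le \mathbb E\Big[\,\big|\mathbb E[y\mid x]\big|\,|\bar f(x)-f^*(x)|\Big]=R^h_{\mathbb P}(\bar f)-R^h_{\mathbb P}(f^*).\tag{1}$$

## 3 Main Results

We use the separation and noise conditions of Sun et al.

**Assumption 1.** The marginal is carried by two sets $\mathcal X_1,\mathcal X_{-1}\subset B_1$ at distance at least $\tau\in(0,1]$. For $s=\pm1$ and $x\in\mathcal X_s$, we have $\mathbb P(y\ne s\mid x)\le\eta<1/2$.

We denote this class of distributions by $\mathcal P(\tau,\eta)$. The first theorem gives a sufficient number of features.

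**Theorem 1.** *Let $\mathbb P\in\mathcal P(\tau,\eta)$, $0<\varepsilon\le c_{d,\tau}$ and $r=4\lceil8\tau^{-1}\ln(1/\varepsilon)\rceil$. Use plain Gaussian features with*
$$N\ge(Cr/d)^d+Cd\ln(1/\delta),\qquad\gamma\ge C_d/r,\qquad\lambda\le\varepsilon N^{-1}(C_dr\gamma)^{-2r}.$$
*Then, with or without offset, with probability at least $1-2\delta$,*
$$\mathcal E(\hat f)\le4\varepsilon+C_\eta\frac{N\ln m+\ln(1/\delta)}m.$$
*If $\eta=0$, the same holds with $r=4\lceil4\tau^{-1}\ln(16(8/\tau)^d)\rceil$, which does not depend on $\varepsilon$.*

Taking $\varepsilon=1/m$ gives the rate $O(\ln^{d+1}m/m)$ with $O(\ln^dm)$ features. Any fixed bandwidth is allowed when $m$ is large. The price is a smaller $\lambda$ than the value $1/m$ used by Sun et al. For $\gamma=C_d/r$, a fixed power of $1/m$ is small enough.

Without noise, Theorem 1 needs only a bounded number of features. We now show that this fails for every $\eta>0$. The hard distribution has the shape used in the experiments of Sun et al., a ball inside a shell, except that the ball is light.

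For $\tau\le1/4$, define $\mathbb P_\varepsilon\in\mathcal P(\tau,\eta)$ as follows. With probability $\varepsilon$, the point $x$ is uniform on $B_\tau$ and has label $-1$. Otherwise it is uniform on $\mathcal S=\{2\tau\le|x|\le1\}$ and has label $+1$. The label is then flipped with probability $\eta$.

**Theorem 2.** *Let $0<\eta<1/2$ and $\tau\le1/4$. Fix any pool of $M$ frequencies independently of the sample, and suppose that*
$$C_\eta\frac{N\ln(mM)+\ln(1/\delta)}m\le\varepsilon\le c_{d,\tau,\eta}\exp\big(-Cd\tau N^{1/d}\big).$$
*With probability at least $1-2\delta$ over a sample from $\mathbb P_\varepsilon$, the following holds simultaneously for all choices of $N$ frequencies from the pool, all amplitudes and all $\lambda$. The RFSVM with offset misclassifies at least half of $B_\tau$, so that*
$$\mathcal E(\hat f)\ge(1-2\eta)\varepsilon/2.$$

The pool allows for data-dependent feature selection, including the reweighting procedure of Sun et al. and procedures that use the labels. The theorem holds for arbitrarily large $m$, so more data do not remove the error.

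To combine the two theorems, let $N^*(\varepsilon)$ be the least $N$ with the following property. For some $\lambda$ and some law of $N$ Fourier features, the RFSVM with offset has excess risk at most $\varepsilon$ with probability at least $1/2$, for every $\mathbb P\in\mathcal P(\tau,\eta)$ and all large $m$.

**Corollary 1.** *For $0<\eta<1/2$, $\tau\le1/4$ and $\varepsilon\le c_{d,\tau,\eta}$,*
$$\left(\frac{c\ln(1/\varepsilon)}{d\tau}\right)^d\le N^*(\varepsilon)\le\left(\frac{C\ln(1/\varepsilon)}{d\tau}\right)^d,$$
*where $c$ and $C$ are absolute constants.*

Indeed, apply Theorem 1 with $\varepsilon/5$ and Theorem 2 with $4\varepsilon/(1-2\eta)$, taking $M=N$ and $\delta=1/8$. Theorem 2 also applies at a given sample size. For fixed $0<a<1$, a uniform rate $m^{-a}$ requires $N\ge(ca\ln m/(d\tau))^d$ when $m$ is large. The exponential dependence on the dimension is therefore unavoidable.

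Sun et al. omit the offset. This case needs a different argument, because the solution might be nearly zero in the light region, where a few samples could decide its sign. We show that the solution cannot be that small there.

**Theorem 3.** *Let $0<\eta<1/2$, $N\ge1$ and $\Omega\ge1$. There is a marginal $\mathbb P_X$ with density at most $1/|B_{1/16}|$ that has the following property. Take any $m$, and any randomized rule that chooses $N$ Fourier features and $\lambda$ from $\mathbb P_X$ and $x_1,\dots,x_m$, without the labels. Suppose that $\max_j|\omega_j|\le\Omega$ with probability at least $19/20$. Then, for some $\mathbb P\in\mathcal P(1/16,\eta)$ with this marginal, the RFSVM without offset satisfies*
$$\mathcal E(\hat f)\ge c_{d,\eta}\,\Omega^{-C_d}\exp\big(-C_dN^{1/d}\big)$$
*with probability at least $1/8$.*

If $\Omega=m^{o(1)}$, a uniform high-probability rate $m^{-a}$ therefore requires $N\ge c_d(a\ln m)^d$. This covers Theorem 2 of Sun et al. Their feature density is at most $m^{O(1)}$ times a Gaussian density of variance $O(\ln m)$, so $\Omega=O(\ln m)$. The correct number of features in their setting is thus $\Theta(\ln^dm)$.

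Both lower bounds concern guarantees that are uniform over a class of distributions, as is the guarantee of Sun et al. The hard distribution depends on $N$. There is therefore no conflict with the distribution-dependent result of Yashima et al.

The lower bounds rest on the following inequality.

**Theorem 4 (maximum principle).** *Let $f(x)=\sum_{j=1}^Kc_je^{i\omega_j\cdot x}$, with arbitrary $c_j\in\mathbb C$ and $\omega_j\in\mathbb R^d$. For all $t,w>0$,*
$$\|f\|_{L^2(B_t)}\le\Lambda\,\|f\|_{L^2(B_{t+w}\setminus B_t)},\qquad\Lambda=2^{1+d/2}\exp\big(711\,dK^{1/d}\,t/w\big).$$

The Turán–Nazarov inequality (Nazarov, 1993) compares an exponential sum on two sets at a cost $e^{O(K)}$. The multivariate version of Fontes-Merz (2006) has an exponent of order $K^{1/d}$ for a full product grid of frequencies, but of order $K$ for generic ones. In general the exponent $K$ is necessary, as $(1-e^{ix_1})^{K-1}$ shows. It would yield only $N\gtrsim\ln m$. Theorem 4 shows that the exponent drops to $K^{1/d}$ for all frequencies when one set surrounds the other.

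## 4 Conclusion

For separated classes, a bounded number of Fourier features can represent the Bayes rule, and without noise the RFSVM learns with that many. Under label noise it needs order $\ln^d(1/\varepsilon)$ features. Plain Gaussian features already attain this order.

Two questions remain open. Without an offset, we have not determined the sharp dependence on $\tau$ and $d$. We also do not know the best power of $\ln m$ in the learning rate itself.

## Appendix A. Proof of Theorem 4

We prove a lattice version, which is the form used later. The proof combines annihilating filters, as in Prony's method, with an uncertainty estimate of the type proved by Nazarov (1993) and Jaming (2007).

**Lemma 1.** *Let $f,t,w,\Lambda$ be as in Theorem 4. Put $n=\lceil8K^{1/d}\rceil$ and $h=w/(n\sqrt d)$. For every $v\in\mathbb R^d$, the lattice $\mathcal L=v+h\mathbb Z^d$ satisfies*
$$\sum_{x\in\mathcal L,\ |x|<t}|f(x)|^2\le\Lambda^2\sum_{x\in\mathcal L,\ t\le|x|\le t+w}|f(x)|^2.$$

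Integrating over $v\in[0,h)^d$ gives Theorem 4.

*Proof.* For $a\in\mathbb Z^d$ put $F(a)=f(v+ha)$. Let $u$ be the restriction of $F$ to $\{|v+ha|<t\}$, and $g$ its restriction to $\{t\le|v+ha|\le t+w\}$, both extended by zero. We may assume $u\ne0$. Write $\hat u(\theta)=\sum_au(a)e^{-ia\cdot\theta}$, and give the torus its uniform probability measure.

*Step 1: many short filters annihilate $F$.* Let $\Gamma=\{0,\dots,n-1\}^d$. Let $W$ be the space of sequences $p$ supported on $\Gamma$ with $\hat p(h\omega_j)=0$ for all $j$. Then $\dim W\ge n^d-K$, and $p*F=0$ for $p\in W$.

The set $h\Gamma$ has diameter less than $w$. Hence, for $a\in\operatorname{supp}u+\Gamma$, we have $F=u+g$ on $a-\Gamma$, and so $(p*u)(a)=-(p*g)(a)$. At all other points $p*u$ vanishes. Therefore
$$\|p*u\|_2\le\|p*g\|_2\qquad(p\in W).$$

Take an orthonormal basis $(p_l)$ of $W$ and put $D=n^{-d}\sum_l|\hat p_l|^2$. Bessel's inequality gives $0\le D\le1$. Squaring the last display, summing over the basis and using Parseval's identity, we obtain
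$$\int D|\hat u|^2\le\int D|\hat g|^2\le\|g\|_2^2.\tag{2}$$
Moreover $\int(1-D)\le K/n^d\le2^{-d-2}$. So $\{D<1/2\}$ has measure at most $2^{-d-1}$.

*Step 2: $\hat u$ is not too small on a set of measure $2^{-d}$.* Let $\theta_0$ maximize $|\hat u|$. For $\zeta$ on the boundary of $[-\pi,\pi]^d$, put
$$G(s)=e^{-is\zeta\cdot v/h}\,\hat u(\theta_0+s\zeta)/\hat u(\theta_0).$$
Then $G(0)=1$ and $|G|\le1$ on $\mathbb R$. The function $G$ is an exponential sum whose frequencies $-\zeta\cdot(a+v/h)$ are bounded in absolute value by
$$\sigma=\pi\sqrt d\,t/h=\pi dnt/w.$$

The functions $e^{\pm i\sigma z}G(z)$ are bounded in the upper and lower half-plane, respectively. Poisson's inequality therefore gives, for nonreal $z$,
$$\ln|G(z)|\le\sigma|\operatorname{Im}z|+\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|s-z|^2}\ln|G(s)|\,ds.$$
The integrand is nonpositive, so we may keep only $s\in[0,1]$. For $|z|=1$ we then have $|s-z|\le2$, and thus
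$$\ln|G(z)|\le|\operatorname{Im}z|\Big(\sigma-\frac1{4\pi}\int_0^1\ln\frac1{|G(s)|}\,ds\Big).$$
By subharmonicity, the mean of the left side over the unit circle is at least $\ln|G(0)|=0$. Hence $\int_0^1\ln(1/|G|)\le4\pi\sigma$. By Markov's inequality, $|G|\ge e^{-8\pi\sigma}$ on a subset of $[0,1]$ of length at least $1/2$.

A uniform point of $[-\pi,\pi]^d$ can be written as $s\zeta$, where $s$ has density $d\,s^{d-1}$ and is independent of $\zeta$. Under this density, any subset of $[0,1]$ of length $1/2$ has probability at least $2^{-d}$. So $|\hat u|\ge e^{-8\pi\sigma}\|\hat u\|_\infty$ on a set of measure at least $2^{-d}$.

*Step 3: conclusion.* This last bound and $D\ge1/2$ hold together on a set of measure at least $2^{-d-1}$. Since $\|\hat u\|_\infty\ge\|u\|_2$, inequality (2) gives
$$\|g\|_2^2\ge2^{-d-2}e^{-16\pi\sigma}\|u\|_2^2.$$
Finally, $n\le9K^{1/d}$ implies $8\pi\sigma\le711\,dK^{1/d}t/w$. ∎

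## Appendix B. Estimation Error

We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1) in the following form. Consider a class of events of VC dimension at most $D$, where $D\ge1$, and let $0<\theta\le1$. With probability at least $1-\delta$, every event $A$ in the class satisfies
$$|\mathbb P_m(A)-\mathbb P(A)|\le\theta\,\mathbb P(A)+C\frac{D\ln m+\ln(1/\delta)}{\theta m}.\tag{3}$$

**Lemma 2.** *Fix $N$ frequencies and $\mathbb P\in\mathcal P(\tau,\eta)$. Put $\xi=C_\eta(N\ln m+\ln(1/\delta))/m$. With probability at least $1-\delta$, every $f\in\mathcal F_N+\mathbb R$ satisfies*
$$R^h_{\mathbb P}(\bar f)-R^h_{\mathbb P}(f^*)\le2\big(R^h_m(\bar f)-R^h_m(f^*)\big)+\xi,\tag{4}$$
$$\mathbb P(f(x)>0,\ y=-1)\le2\,\mathbb P_m(f(x)>0,\ y=-1)+\xi.\tag{5}$$

*Proof.* All the classes of events below have VC dimension at most $2N+1$. Inequality (5) follows from (3) with $\theta=1/2$.

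For (4), let $A_1=\{\operatorname{sgn}f\ne f^*,\,y=f^*\}$ and $A_2=\{\operatorname{sgn}f\ne f^*,\,y\ne f^*\}$. Then
$$\mathcal E(f)=\mathbb P(A_1)-\mathbb P(A_2)\ge(1-2\eta)\big(\mathbb P(A_1)+\mathbb P(A_2)\big).$$
Applying (3) with $\theta=(1-2\eta)/2$ gives, for all $f$,
$$\mathcal E(f)\le2\big(\mathbb P_m(A_1)-\mathbb P_m(A_2)\big)+\xi/2.$$
Apply this to $f-s$ and integrate over $s\in[-1,1]$. The identity
$$1-y\bar f(x)=\int_{-1}^1\mathbf 1\{\operatorname{sgn}(f(x)-s)\ne y\}\,ds$$
turns the result into (4). ∎

## Appendix C. Proof of Theorem 1

We first approximate $f^*$ by a polynomial, and then approximate the polynomial by random features.

**Lemma 3.** *Under Assumption 1, for each $k\ge1$ there is a real polynomial $q$ of degree at most $4k$ such that*
$$\|q-f^*\|_{\mathcal X_1\cup\mathcal X_{-1}}\le e_k,\qquad\|q\|_{B_1}\le1+e_k,\qquad\text{where } e_k=4(8/\tau)^de^{-k\tau/4}.$$

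*Proof.* Let $T_k$ be the Chebyshev polynomial and put
$$H(z)=T_k\big(1+(\tau^2/4-|z|^2)/5\big)^2.$$
For $\tau/2\le|z|\le3$ we have $0\le H(z)\le1$. For $|z|\le\tau/4$, the argument of $T_k$ is at least $1+3\tau^2/80$, which gives
$$H(z)\ge\tfrac14(1+\tau/4)^{2k}\ge\tfrac14e^{k\tau/4}.$$
Thus $H_0=\int_{B_{\tau/2}}H$ satisfies $|B_2|/H_0\le e_k$.

Let $s(z)=1$ if $\operatorname{dist}(z,\mathcal X_1)<\tau/2$, and $s(z)=-1$ otherwise. Define
$$q(x)=H_0^{-1}\int_{B_2}H(x-z)s(z)\,dz.$$
For $x\in B_1$, the part $|z-x|\ge\tau/2$ contributes at most $e_k$ in absolute value. The remaining part is an average of $s$. It equals $f^*(x)$ when $x\in\mathcal X_1\cup\mathcal X_{-1}$. ∎

Spectral approximation by random Fourier features is also studied by Ming and Yu (2026). To avoid logarithmic oversampling, the next lemma uses the small-ball idea of Koltchinskii and Mendelson (2015).

**Lemma 4.** *Let $r\ge d$ be an integer, $\gamma\ge C_d/r$ and $N\ge(Cr/d)^d+Cd\ln(1/\delta)$. With probability at least $1-\delta$, plain Gaussian features have the following property. For every real polynomial $q$ of degree at most $r$ with $\|q\|_{B_1}\le2$, there is $f_0\in\mathcal F_N$ with*
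$$\|f_0-q\|_{B_1}\le e^{-r},\qquad\|f_0\|^2_{\mathcal F_N}\le N(C_dr\gamma)^{2r}.$$

*Proof.* Put $\Omega=\sqrt d/\gamma$. By the condition on $\gamma$, we may assume that $\Omega/r$ is below any prescribed constant depending on $d$. The law of $\omega_j$ dominates $\alpha$ times the uniform law on $B_\Omega$, where
$$\alpha=\frac{(d/2e)^{d/2}}{\Gamma(d/2+1)}\ge\frac c{\sqrt d}.$$

Let $p$ be a real polynomial of degree at most $2r$ with $\|p\|_{B_\Omega}=1$. The inequality of Brudnyi and Ganzburg (1973) states that
$$1\le(4d|B_\Omega|/|E|)^{2r}\|p\|_E$$
for every $E\subset B_\Omega$ of positive volume. So $|p|>\frac12(8d)^{-2r}$ on at least half of $B_\Omega$. Hence one of the two sets $B_\Omega\cap\{\pm p>\frac12(8d)^{-2r}\}$ has Gaussian mass at least $\alpha/4$.

These sets form a class of VC dimension at most $D=\binom{2r+d}d\le(3er/d)^d$. By the $\epsilon$-net theorem (Blumer et al., 1989), a sample of size $C\alpha^{-1}(D\ln(8/\alpha)+\ln(1/\delta))$ meets every such set of mass at least $\alpha/4$, with probability at least $1-\delta$. Our $N$ is this large. Treating real and imaginary parts separately, we obtain
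$$\|p\|_{B_\Omega}\le4(8d)^{2r}\max_{j:\,\omega_j\in B_\Omega}|p(\omega_j)|\tag{6}$$
for all complex polynomials $p$ of degree at most $2r$.

On these polynomials define the functional
$$Tp=\big(q(-i\partial)p\big)(0)=\sum_{|a|\le r}(-i)^{|a|}a!\,q_ap_a,$$
where $q_a,p_a$ are the monomial coefficients. For a polynomial of degree at most $2r$, the absolute values of the coefficients sum to at most $C_d^r$ times the supremum on $B_1$. This follows by applying the classical one-variable bound in each coordinate of an inscribed cube. Rescaling, and using $a!\le r^{|a|}$ and $\Omega\le r$, gives
$$|Tp|\le(C_dr/\Omega)^r\|p\|_{B_\Omega}.$$
By (6) and the Hahn–Banach theorem, there are coefficients $c_j$, vanishing unless $\omega_j\in B_\Omega$, such that
$$Tp=\sum_jc_jp(\omega_j),\qquad\sum_j|c_j|\le(C_dr/\Omega)^r.$$

For $x\in B_1$, take $p(\omega)=\sum_{l\le2r}(i\omega\cdot x)^l/l!$. Then $Tp=q(x)$, and Taylor's theorem gives
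$$\Big|\sum_jc_je^{i\omega_j\cdot x}-q(x)\Big|\le(C_dr/\Omega)^r\frac{\Omega^{2r+1}}{(2r+1)!}\le(C_d\Omega/r)^r\le e^{-r}.$$
Let $f_0$ be the real part of the exponential sum. Its squared norm is at most $N\sum_j|c_j|^2$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $k=r/4$, and then Lemma 4. For small $\varepsilon$ we have $r\ge d$ and
$$e_k+e^{-r}\le4(8/\tau)^d\varepsilon^2+e^{-r}\le\varepsilon.$$
So $|f_0-f^*|\le\varepsilon$ on both classes, and $\lambda\|f_0\|_{\mathcal F_N}^2\le\varepsilon$. Write $f=\hat f$. Clipping does not increase the hinge loss, so comparison with $f_0$ gives
$$R^h_m(\bar f)\le R^h_m(f)\le R^h_m(f^*)+2\varepsilon.$$
The theorem now follows from (4) and (1).

If $\eta=0$, the second choice of $r$ gives $r\ge d$ and $e_k+e^{-r}\le1/2$. Then $2f_0$ has zero hinge loss and penalty at most $2\varepsilon$, so the last display still holds. ∎

## Appendix D. Proof of Theorem 2

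Apply Lemma 2 to each of the at most $M^N$ choices of frequencies, with confidence parameter $\delta/M^N$. The resulting $\xi$ is at most $\varepsilon$ by hypothesis. Bernstein's inequality also gives $\mathbb P_m(x\in B_\tau)\le3\varepsilon$ with probability at least $1-\delta$. Assume these events, and write $f=\hat f$.

*Step 1: $f$ is close to $1$ on most of the shell.* The constant $1$ carries no penalty, and it agrees with $f^*$ on $\mathcal S$. Hence
$$R^h_m(f)\le R^h_m(1)\le R^h_m(f^*)+6\varepsilon.$$
We use the decomposition $(1-yf)_+=(1-y\bar f)+(-1-yf)_+$. For any $0<\beta\le1$, it yields
$$R^h_m(\bar f)-R^h_m(f^*)+\beta\,\mathbb P_m(f>1+\beta,\ y=-1)\le6\varepsilon.$$
By (4), and by (5) applied to $f-1-\beta$,
$$R^h_{\mathbb P}(\bar f)-R^h_{\mathbb P}(f^*)+\beta\,\mathbb P(f>1+\beta,\ y=-1)\le14\varepsilon.$$
By (1), the difference of risks is at least $(1-2\eta)\beta\,\mathbb P_X(\mathcal S\cap\{f<1-\beta\})$. The last term on the left is at least $\eta\beta\,\mathbb P_X(\mathcal S\cap\{f>1+\beta\})$. This is where $\eta>0$ is used.

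We may assume $\varepsilon\le1/2$, so the density on $\mathcal S$ is at least $1/(2|B_1|)$. The set $E=\{x\in\mathcal S:|f(x)-1|>\beta\}$ therefore satisfies
$$|E|\le C_\eta|B_1|\,\varepsilon/\beta.\tag{7}$$

*Step 2: $f$ is positive on half of the ball.* The function $f-1$ is an exponential sum with at most $K=2N+1$ terms. Apply Lemma 1 with $t=2\tau$ and $w=1/2$, so that
$$\Lambda\le C_d\exp(Cd\tau N^{1/d}).$$
Let $J\le C_dN$ be the number of points of $h\mathbb Z^d\cap B_2$, and choose $\beta=1/(2\Lambda\sqrt J)$.

Suppose that $x\in B_\tau$ and that the lattice $x+h\mathbb Z^d$ avoids $E$. Then Lemma 1 gives
$$|f(x)-1|\le\Lambda\sqrt J\beta=1/2,$$
so $x$ is misclassified. The other points of $B_\tau$ are covered by $J$ translates of $E$. By (7), they occupy a fraction of $B_\tau$ that is at most
$$C_\eta\tau^{-d}J^{3/2}\Lambda\,\varepsilon.$$
Since $N^{3/2}\le C_{d,\tau}\exp(d\tau N^{1/d})$, the assumed upper bound on $\varepsilon$ makes this fraction at most $1/2$. ∎

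## Appendix E. Proof of Theorem 3

We use three concentric regions,
$$I=B_{1/16},\qquad Z=\{1/8\le|x|\le1/4\},\qquad O=\{1/2\le|x|\le1\}.$$
The maximum principle is applied twice. Data on $I$ force the solution to be non-negligible somewhere on $Z$. Data on $O$ prevent the much lighter data on $Z$ from changing it.

Write $\|f\|_\infty=\|f\|_{B_1}$. Call a positive number *tame* if it depends only on $d,\eta,N,\Omega$, and both it and its reciprocal are at most $C_{d,\eta}(\Omega e^{N^{1/d}})^{C_d}$. We must prove a tame lower bound on the excess risk. We will use that a ball of radius $\rho\le1$ centered in $Z$ or $O$ meets that region in volume at least $c_d\rho^d$.

**Lemma 5.** *There is a tame $L\ge1$ such that, if $\max_j|\omega_j|\le\Omega$, every $f\in\mathcal F_N$ satisfies*
$$\|f\|_I\le L\|f\|_Z,\qquad\|\nabla f\|_\infty\le L\|f\|_\infty,\qquad\|f\|_\infty\le\frac L{|O|}\int_O|f|.$$

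*Proof.* Apply Lemma 1 to the lattice through the point at which $f$ is evaluated. With $t=w=1/8$ this gives the first bound, since the lattice has at most $C_dN$ points in $B_1$. With $t=w=1/2$ it gives $\|f\|_\infty\le L_1\|f\|_O$ for a tame $L_1\ge1$.

For $g(s)=\sum_{j\le K}c_je^{i\nu_js}$ with real $\nu_j$, Theorem 9.1 of Erdélyi (2017) gives
$$\|g'\|_{[0,1]}\le C\Big(K^5+\sum_j\nu_j^2\Big)^{1/2}\|g\|_{[0,1]}.$$
For $x\in B_1$ and a unit vector $e$, apply this to the two functions $g(s)=f(x+s(\pm e-x))$ and subtract their derivatives at $0$. This proves $\|\nabla f\|_\infty\le L_2\|f\|_\infty$ for a tame $L_2\ge1$.

Consequently $|f|\ge\|f\|_\infty/(2L_1)$ at all points of $O$ within distance $1/(2L_1L_2)$ of a maximizer of $|f|$ on $O$. Integrating gives the third bound. ∎

*Proof of Theorem 3.* We choose the label distribution at random. Put
$$b=\eta\Omega^{-d}/320,\qquad A=4L/(b\eta),\qquad Q_X=(1-b)\operatorname{Unif}(I)+b\operatorname{Unif}(O).$$
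Partition $O$ into $J\le C_d\rho^{-d}$ cells $O_j$ of diameter at most $\rho$. Let $I_0=B_{1/(16\Omega)}$.

For $t=(t_0,\dots,t_J)$, let $Q_t$ be the distribution with marginal $Q_X$ in which the label $-1$ has probability $t_0$ on $I_0$, probability $0$ on $I\setminus I_0$, and probability $t_j$ on $O_j$. For $s=\pm1$, put
$$\mathbb P_{t,s}=(1-\varepsilon)Q_t+\varepsilon\operatorname{Unif}(Z)\otimes\delta_s.$$
The tame numbers $\rho$ and $\varepsilon\le1/2$ are chosen below.

Draw the $t_j$ uniformly from $[\eta/2,\eta]$ and $s$ uniformly from $\{\pm1\}$, all independently. Every $\mathbb P_{t,s}$ belongs to $\mathcal P(1/16,\eta)$. They all have the same marginal, whose density is at most $1/|I|$. The features and $\lambda$ are therefore independent of $(t,s)$.

In Steps 1–3, assume $\max_j|\omega_j|\le\Omega$. Put $\kappa=\min(1,1/\lambda)$, and let $f_t$ be the minimizer over $\mathcal F_N$ of
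$$F_t(f)=R^h_{Q_t}(f)+\frac\lambda2\|f\|_{\mathcal F_N}^2.$$
Note that $f_t$ does not depend on $s$.

*Step 1: $\hat f$ nearly minimizes $F_t$.* Let $\Delta$ be the Wasserstein-1 distance between $\mathbb P_m$ and $Q_t$, for the metric $|x-x'|+|y-y'|$. By Lemma 5,
$$|R^h_m(f)-R^h_{Q_t}(f)|\le\Delta L\|f\|_\infty.\tag{8}$$
On $O$, both labels have probability at least $\eta/2$. Hence
$$R^h_{Q_t}(f)\ge\frac{b\eta}{2|O|}\int_O|f|\ge\frac2A\|f\|_\infty.$$
If $\Delta\le1/(AL)$, it follows that $R^h_m(f)\ge\|f\|_\infty/A$.

Comparison with the zero function shows that $R^h_{Q_t}(f_t)\le1$ and $R^h_m(\hat f)\le1$. Both minimizers also have RKHS norm at most $1/\lambda$, because the risks are 1-Lipschitz in that norm. So $f_t$ always belongs to
$$\mathcal K=\{f\in\mathcal F_N:\|f\|_\infty\le A\kappa\}.$$
When $\Delta\le1/(AL)$, we also have $\hat f\in\mathcal K$, and (8) gives
$$F_t(\hat f)\le F_t(f_t)+2\Delta LA\kappa.\tag{9}$$

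*Step 2: $f_t$ is not small on $Z$.* Evaluation at the origin is represented in $\mathcal F_N$ by $k_0(x)=\sum_ja_j^2\cos(\omega_j\cdot x)$. We have $|k_0|\le1$ everywhere and $k_0\ge1/2$ on $I_0$. Thus
$$\mu=\mathbb E_{Q_t}[\,yk_0(x)\mid x\in I\,]$$
is affine in $t_0$, with slope of magnitude at least $\Omega^{-d}$. The probability that $|\mu|\le4b$ is therefore at most $16b\Omega^d/\eta=1/20$.

Suppose that $|\mu|>4b$. If $\|f_t\|_I<1$, then the loss on $I$ is affine near $f_t$. Optimality in the directions $\pm k_0$ then gives
$$|\lambda f_t(0)-(1-b)\mu|\le b,$$
and so $|f_t(0)|\ge b/\lambda$. Whether or not $\|f_t\|_I<1$, we conclude that $\|f_t\|_I\ge b\kappa$.

By Lemma 5, $\|f_t\|_Z\ge b\kappa/L$, and $f_t$ is $LA\kappa$-Lipschitz on $B_1$. Hence there is a set $Z_t\subset Z$ on which $f_t$ has constant sign, with
$$|f_t|\ge\frac{b\kappa}{2L}\ \text{ on }Z_t,\qquad|Z_t|\ge c_d\Big(\frac b{2L^2A}\Big)^d.\tag{10}$$
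We choose $Z_t$ as a function of $f_t$, so it does not depend on $s$.

*Step 3: near-minimizers are close to $f_t$.* Strong convexity does not help here, because $\lambda$ may be arbitrarily small. We use the randomness of $t$ instead, in the manner of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).

Extend $F_t$ affinely to all $t\in\mathbb R^{J+1}$. For $j\ge1$, its slope in $t_j$ is
$$\Psi_j(f)=\int_{O_j}\psi(f)\,dQ_X,\qquad\psi(u)=(1+u)_+-(1-u)_+.$$
The slopes of $\psi$ lie in $[1,2]$. The function $g(t)=\min_{f\in\mathcal K}F_t(f)$ is concave, and it is $2A\kappa Q_X(O_j)$-Lipschitz in $t_j$. For $v>0$, with $e_j$ the coordinate vectors, put
$$D_j=2g(t)-g(t+ve_j)-g(t-ve_j)\ge0.$$
The integral of $D_j$ over $t_j\in[\eta/2,\eta]$ telescopes to two integrals of a first difference of $g$, each over an interval of length $v$. Hence $\mathbb ED_j\le8v^2A\kappa Q_X(O_j)/\eta$. With probability at least $19/20$, we therefore have
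$$\sum_{j=1}^JD_j\le160v^2A\kappa/\eta.\tag{11}$$

Assume (11) and $\Delta\le1/(AL)$. Use $\hat f$ as a candidate in one of the minima $g(t\pm ve_j)$ and $f_t$ in the other, and then exchange them. Since $g(t)=F_t(f_t)$, inequality (9) yields
$$v\,|\Psi_j(\hat f)-\Psi_j(f_t)|\le D_j+2\Delta LA\kappa.$$
The function $\psi(\hat f)-\psi(f_t)$ has absolute value at least $|\hat f-f_t|$, and it oscillates by at most $4\rho LA\kappa$ on each cell. Summing over the cells and applying Lemma 5 gives
$$\|\hat f-f_t\|_\infty\le\frac Lb\int_O|\hat f-f_t|\,dQ_X\le\frac{LA\kappa}b\Big(4\rho L+\frac{160v}\eta+\frac{2JL\Delta}v\Big).$$
Choose tame $\rho$ and $v$, and then a tame $\Delta_0\le1/(AL)$, so that each of the three terms in parentheses is at most $b^2/(12L^2A)$ when $\Delta\le\Delta_0$. In that case
$$\|\hat f-f_t\|_\infty\le\frac{b\kappa}{4L}.\tag{12}$$

*Step 4: conclusion.* Partitioning $B_1$ by cubes of side $m^{-1/(d+2)}$ gives the standard estimate
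$$\mathbb E\Delta\le4\varepsilon+C_dm^{-1/(d+2)}.$$
Choose a tame $\varepsilon\le1/2$ such that the right side is at most $\Delta_0/20$ for all $m\ge1/\varepsilon$.

Suppose first that $m\ge1/\varepsilon$. The frequency bound, the bound $|\mu|>4b$, inequality (11) and the bound $\Delta\le\Delta_0$ each fail with probability at most $1/20$. The sign of $f_t$ on $Z_t$ equals $s$ with probability at most $1/2$. So with probability at least $3/10$, inequalities (10) and (12) show that $\hat f$ misclassifies all of $Z_t$. Then $\mathcal E(\hat f)\ge\varepsilon|Z_t|/|Z|$, which by (10) is at least a tame number.

Suppose now that $m<1/\varepsilon$. With probability $(1-\varepsilon)^m\ge1/4$, no sample falls in $Z$. On this event $\hat f$ is independent of $s$, so it misclassifies at least half of $Z$ with conditional probability at least $1/2$. Thus $\mathcal E(\hat f)\ge\varepsilon/2$ with probability at least $1/8$.

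In both cases the probability includes the draw of $(t,s)$. Some fixed $(t,s)$ attains at least the average, and the corresponding $\mathbb P_{t,s}$ proves the theorem. ∎
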